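# On tracking five degrees of freedom with a quadrotor under unidirectional thrust constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The task of making a quadrotor follow independent commands for the position and the pointing direction of a rigidly mounted tool is studied here, for the rigid-body model with nonnegative rotor thrusts. This asks for five degrees of freedom from four inputs. With no upper limit on thrust, every smooth command can be followed arbitrarily closely if and only if the tool axis is parallel to the rotor plane and meets the thrust axis at or above an explicit height over the center of mass. This height is zero for a principal axis of inertia. For all other mountings, apart from one fully described exception, a command that cannot be flown exactly has an error floor that no motor power removes. The same holds for commands in all six degrees of freedom. A feedback controller is developed that rolls the vehicle rapidly about the tool axis and respects a sufficiently large rotor limit $f_{max}$. For commands with bounded derivatives, its ultimate error is $O(f_{max}^{-1/2})$ strictly above the critical height, and $O(f_{max}^{-1})$ for a principal axis in the rotor plane through the center of mass. Both orders are optimal in the worst case over commands, as is the leading constant of the pointing error in the second case.

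## I. Introduction

A quadrotor pushes along a single body axis, so its attitude and its acceleration cannot be chosen independently. With four inputs it can track four outputs exactly, usually position and yaw [2], [3]. A fixed camera, antenna or laser needs five: three to place it and two to aim it.

Several ways around this limitation have been studied. Yaw can be used to aim a camera as well as the trajectory permits [4]. Tilting or additional rotors decouple position from attitude, at the cost of hardware [5], [6]. Approximate tracking with one unidirectional thrust, including commands for which the thrust vanishes, is treated in [7]; there the attitude serves to direct the thrust. Oscillatory control lets some underactuated mechanical systems approximate arbitrary configuration trajectories [8], [9], but it relies on inputs that change sign, which ordinary rotors cannot supply. The relaxed hover solutions of [10] show that a multirotor can stay near a point while spinning steadily about the vertical.

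The starting point of this work is the Attitude Mode of Ramp and Papadopoulos [1], [11]. It gives priority to an attitude command, keeps the thrusts positive, and uses the null space of the moment allocation to stay "close" to a position command for a short time. It leaves open how close the vehicle can stay, for how long, and how much of the attitude can be prescribed meanwhile.

These questions are answered here for the model of [1], with an arbitrary inertia matrix.

- If the whole attitude is prescribed, a pose command can be followed arbitrarily closely only if it can be flown exactly, however strong the motors are.
- If the roll about one tool axis is released, the outcome depends on the mounting. For an explicit family of mountings, *every* five degree of freedom (dof) command can be followed arbitrarily closely, given enough thrust. For the others nothing is gained over exact tracking, apart from one family of commands with constant pointing direction. This classification is the main result (Proposition 3).
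- For the favorable mountings, except those exactly at a positive critical height, a controller sustains this accuracy indefinitely within large rotor limits (Proposition 2). Its dependence on the thrust limit is optimal (Proposition 4).

To our knowledge, neither the classification nor five-dof tracking with positive thrusts has been obtained before. There is no conflict with [2], which concerns zero error. The accuracy is paid for with a high thrust and a fast roll.

Section II gives the model. Section III develops the allocation and the controller. Section IV proves the classification and the lower bounds, using two compactness results from Appendix A. Section V evaluates the results on the vehicle of [1].

## II. Quadrotor Kinetics Model

Let $E_1,E_2,E_3$ be the inertial axes and $e_1,e_2,e_3$ the body axes. Let $x$ be the position of the center of mass (CM), $R\in SO(3)$ the attitude, $\omega$ the body angular velocity, and $b=Re_3$ the thrust direction. The mass is $m$, and the inertia $J$ is any symmetric positive definite matrix. With $S(\cdot)$ the cross product map,

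$$m\ddot x=-mgE_3+fb,\qquad J\dot\omega=u-\omega\times J\omega,\qquad \dot R=RS(\omega).\tag{1}$$

The rotor thrusts $F=(f_1,\dots,f_4)$ produce

$$f=\sum_i f_i,\qquad u=AF,\qquad A=\begin{bmatrix}0&d&0&-d\\-d&0&d&0\\-b_T&b_T&-b_T&b_T\end{bmatrix},$$

where $d>0$ is the arm length and $b_T>0$ the torque coefficient. The null space of $A$ is spanned by $\mathbf 1=(1,1,1,1)$. With $A^{\#}$ the pseudoinverse,

$$F=A^{\#}u+\tfrac14 f\,\mathbf 1.\tag{2}$$

Writing out (2) shows that all four thrusts are nonnegative exactly when

$$f\ge\varphi(u):=\max\Big\{\frac{2|u_1|}{d}-\frac{u_3}{b_T},\ \frac{2|u_2|}{d}+\frac{u_3}{b_T}\Big\}.\tag{3}$$

They are all positive when the inequality is strict. Note that $\varphi(u)>0$ for $u\neq0$.

**Flights.** Impulsive thrusts are admitted, so that the impossibility results cover motors of any strength. Let $L=RJ\omega$, and let $A_i$ be the columns of $A$. A *flight* is a locally Lipschitz pair $(x,R)$, with $\dot x$ and $L$ right-continuous and locally of bounded variation, such that

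$$m\,d\dot x=-mgE_3\,dt+b\,d\nu,\qquad dL=R\sum_iA_i\,d\nu_i,\qquad \nu=\sum_i\nu_i,\tag{4}$$

for locally finite measures $\nu_i\ge0$. Solutions of (1) correspond to $d\nu_i=f_i\,dt$. None of the flights constructed below uses impulses.

For any smooth curve $y_0$ and any smooth, compactly supported vector function $\chi$, two integrations by parts in (4) give

$$\int\chi\cdot b\,d\nu=m\int\ddot\chi\cdot(x-y_0)\,dt+m\int\chi\cdot(\ddot y_0+gE_3)\,dt.\tag{5}$$

**Tool and commands.** The tool sits at the body point $p$ and points along the body unit vector $c$. Its position and direction are

$$y=x+Rp,\qquad n=Rc.$$

Sliding $p$ along $c$ only adds a multiple of $n$ to $y$, so $p\perp c$ is assumed throughout.

A *command* is a smooth map $(y_d,n_d)$ from an interval to $\mathbb R^3\times S^2$. Define

$$e_y=y-y_d,\qquad \theta=\angle(n,n_d),\qquad G=m(\ddot y_d+gE_3).$$

A command is *bounded* if $G$, $n_d$ and their first four derivatives are bounded. A command on an open interval $I$ is

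- *exact* if some flight on $I$ has $e_y\equiv0$ and $\theta\equiv0$;
- *approximable* if, for every compact interval $K\subset I$ and every $\varepsilon>0$, some flight on $K$ has $|e_y|\le\varepsilon$ and $\theta\le\varepsilon$ throughout.

The last two terms are used in the same way for full pose commands $(x_d,R_d)$.

## III. Exploiting the Free Roll Angle

In the absence of gravity, rotating at a constant rate $\Omega$ about the tool axis takes the body force $m\Omega^2p$ and the moment $\Omega^2c\times Jc$. By (3), the rotors can supply both when

$$c\perp e_3,\qquad p=re_3,\qquad r\ge r_*(c):=\frac{\varphi(c\times Jc)}{m}.\tag{6}$$

A tool axis satisfying (6) is called a *whirl axis*. The critical height $r_*(c)$ is zero exactly when $c$ is a principal axis of inertia.

During such a rotation the thrust can be very large while the tool hardly moves. A slight tilt of that thrust then gives a force of either sign along the tool axis. A once-per-revolution variation of the collective thrust, in the manner of helicopter cyclic control, gives the other two components.

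In this section $c\perp e_3$, $p=re_3$ with $r\ge0$, and the command is bounded.

### A. Attitude command and thrust allocation

Choose $N(t)\in SO(3)$ with $Nc=n_d$ by solving $\dot N=S(n_d\times\dot n_d)N$. Let $w$ be a $C^2$ correction with $w,\dot w,\ddot w$ bounded, and put $W=G+mw$. For a roll rate $\Omega$ and a mean thrust $f_0$, define

$$\alpha=\arcsin\frac{n_d\cdot W}{f_0},\qquad q=Ne^{\Omega tS(c)}e_3,$$

$$R_d=Ne^{\Omega tS(c)}e^{\alpha S(e_3\times c)},\qquad f=f_0+2W\cdot q.\tag{7}$$

The unit vector $q$ revolves in the plane normal to $n_d$, and

$$R_de_3=\sin\alpha\;n_d+\cos\alpha\;q,\qquad \angle(R_dc,n_d)=|\alpha|.\tag{8}$$

As in [1], $f$ enters (2) through the null space and does not disturb the moment.

Let $\omega_d$ be the body angular velocity of $R_d$. Units are fixed once and for all. Implied constants below depend on the vehicle, the tool, and the bounds on the command and on $w,\dot w,\ddot w$. They do not depend on $t$, $\Omega$ or $f_0$.

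**Proposition 1.** Let $\Omega$ be sufficiently large, let $f_0\ge\Omega$, and put

$$\eta=\frac1\Omega+\frac{f_0}{\Omega^3}+\Big|r-\frac{f_0}{m\Omega^2}\Big|.$$

Then

$$u_d:=J\dot\omega_d+\omega_d\times J\omega_d=\Omega^2\,c\times Jc+O(\Omega),\tag{9}$$

and there is a $C^2$ function $\xi$ such that

$$fR_de_3=W+m\ddot\xi+O(\eta),\qquad \xi+rR_de_3=O(\eta).\tag{10}$$

**Proof:**

(a) *Moment.* The functions $\alpha,\dot\alpha,\ddot\alpha$ are $O(1/f_0)$. With $\omega_N$ the body angular velocity of $N$,

$$\omega_d=\Omega(\cos\alpha\;c+\sin\alpha\;e_3)+e^{-\alpha S(e_3\times c)}e^{-\Omega tS(c)}\omega_N+\dot\alpha\,e_3\times c.$$

Since $\Omega\le f_0$, this gives $\omega_d=\Omega c+O(1)$ and $\dot\omega_d=O(\Omega)$. Equation (9) follows.

(b) *Force.* Write $q=\mathrm{Re}(He^{\mathrm i\Omega t})$ with $H=N(e_3-\mathrm i\,c\times e_3)$. Extending the dot product bilinearly,

$$2(W\cdot q)q=W-(n_d\cdot W)n_d+\mathrm{Re}\big[(W\cdot H)He^{2\mathrm i\Omega t}\big].$$

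Also $f_0\cos\alpha=f_0+O(1/f_0)$. Hence (7) and (8) give

$$fR_de_3=W+\mathrm{Re}\big[f_0He^{\mathrm i\Omega t}+(W\cdot H)He^{2\mathrm i\Omega t}\big]+O(1/f_0).\tag{11}$$

(c) *Oscillation of the CM.* Let $D=(\mathrm i/\Omega)\,d/dt$ and define

$$\xi=-\frac1{m\Omega^2}\mathrm{Re}\Big[f_0e^{\mathrm i\Omega t}(1+2D+3D^2)H+\tfrac14(W\cdot H)He^{2\mathrm i\Omega t}\Big].$$

For any function $Y$, the second derivative of $e^{\mathrm i\Omega t}Y$ is $-\Omega^2e^{\mathrm i\Omega t}(1-D)^2Y$. Moreover,

$$(1-D)^2(1+2D+3D^2)=1-4D^3+3D^4.$$

The function $H$ has four bounded derivatives, and $(W\cdot H)H$ has two. Thus $m\ddot\xi$ equals the oscillating term of (11) up to $O(f_0/\Omega^3+1/\Omega)$. This proves the first part of (10).

The second part follows from $\xi=-f_0q/(m\Omega^2)+O(\eta)$ and $R_de_3=q+O(1/f_0)$. ∎

### B. Position and pointing tracking controller

The command $R_d$ is tracked with the attitude controller of [1]. With $\bar\omega=R^TR_d\omega_d$, let

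$$\Psi=2-\sqrt{1+\mathrm{tr}[R_d^TR]},\qquad e_R=\frac{S^{-1}(R_d^TR-R^TR_d)}{2\sqrt{1+\mathrm{tr}[R_d^TR]}},\qquad e_\omega=\omega-\bar\omega,$$

$$u=-k_Re_R-k_\omega\frac{e_\omega}{\sqrt{1+|e_\omega|^2}}+JR^TR_d\dot\omega_d+\bar\omega\times J\bar\omega.\tag{12}$$

The following is shown in [1, Prop. 3] and its proof. Let $k_R,k_\omega>0$ be scalars, let $\omega_d$ be bounded, and let $V=\frac12e_\omega^TJe_\omega+k_R\Psi$ start below $2k_R$. Then $V$ is nonincreasing and $(\Psi,e_\omega)\to0$.

The correction $w$ is generated from the measured error $e_y$ by an observer, a smoothing filter and the nested saturation of Teel [12]:

$$\begin{aligned}
&\dot{\hat z}=\hat v+2(e_y-\hat z),&&\dot{\hat v}=w+(e_y-\hat z),\\
&\dot w=w_1-w,&&\dot w_1=\sigma-w_1,\\
&s_1=\hat v+w+w_1,&&s_2=\hat z-w-2w_1+3s_1,\\
&\sigma=-\mathrm{sat}_\rho\big(s_1+\mathrm{sat}_{\rho/4}(s_2)\big).
\end{aligned}\tag{13}$$

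Here $\mathrm{sat}_\rho$ clips each component to $[-\rho,\rho]$, with $0<\rho\le\frac12$. All four states start at zero. Both $\dot w$ and $\ddot w$ are functions of these states, so (12) requires no differentiation of measurements.

**Proposition 2.** Consider a bounded command on $[0,\infty)$ and put $M=\sup|n_d\cdot G|$. Fix $f_{min}\ge0$ and $\kappa>0$. Let the tool axis be a whirl axis with either

- (A) $r>r_*(c)$, or
- (B) $r=r_*(c)=0$.

Then there is a constant $C$ such that, for every sufficiently large $f_{max}$, the parameters $\rho,\Omega,f_0$ can be chosen with the following property. For every initial position and velocity, and all initial attitude and angular velocity errors below a positive bound depending on $f_{max}$, the controller (2), (7), (12), (13) keeps

$$f_{min}<f_i<f_{max},\qquad i=1,\dots,4,\tag{14}$$

for all time, and achieves

$$\text{(A)}\qquad\limsup_{t\to\infty}|e_y|\le\frac{C}{\sqrt{f_{max}}},\qquad\limsup_{t\to\infty}\theta\le\frac{C}{f_{max}};$$

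$$\text{(B)}\qquad\limsup_{t\to\infty}|e_y|\le\frac{C}{f_{max}},\qquad\limsup_{t\to\infty}\theta\le\frac{M+\kappa}{4f_{max}}.$$

From any other initial state, the same bounds hold if the controller is switched on after a finite maneuver satisfying (14).

**Proof:**

(a) *A priori bounds.* The components of $\sigma,w_1,w$ are at most $\rho$ in magnitude, whatever $e_y$ does. Hence $w,\dot w,\ddot w$ are bounded by absolute constants, and Proposition 1 applies along every solution.

Since $V$ is nonincreasing, a small enough $V(0)$ gives $|u-u_d|\le1$ for all time. Solutions therefore exist globally, and $R-R_d\to0$. By (2) and (9),

$$F=\Omega^2A^{\#}(c\times Jc)+\tfrac14f_0\mathbf 1+O(\Omega).\tag{15}$$

(b) *Parameters in case (A).* Take $\rho=\frac12$ and $f_0=mr\Omega^2$. Then $F=\Omega^2F^*+O(\Omega)$, where

$$F^*=A^{\#}(c\times Jc)+\tfrac14mr\mathbf 1$$

has positive entries by (3). Choose $\Omega$ so that $\Omega^2\max_iF^*_i=f_{max}/2$. For large $f_{max}$, (14) holds, $\eta=O(f_{max}^{-1/2})$ and $\alpha=O(f_{max}^{-1})$.

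(c) *Parameters in case (B).* Choose $\rho$ so that

$$\frac{M+\sqrt3\,m\rho}{1-\rho}<M+\kappa.$$

Put $f_0=4(1-\rho)f_{max}$ and $\Omega=\gamma f_0$. Fix $\gamma\in(0,1]$ so small that the $O(\Omega)$ term of (15) is at most $\rho f_{max}/2$. Since $c\times Jc=0$, (14) holds for large $f_{max}$. Also $\eta=O(f_{max}^{-1})$ and $|\alpha|\le(M+\kappa)/(4f_{max})$.

In both cases the pointing bound now follows from (8).

(d) *Observer.* Put $z=x-y_d-\xi$. By (1), (10) and $R-R_d\to0$, for large $t$,

$$\ddot z=w+O(\eta),\qquad e_y=z+O(\eta).\tag{16}$$

Thus $(z-\hat z,\dot z-\hat v)$ obeys a fixed linear system with all poles at $-1$ and with inputs that are eventually $O(\eta)$. Hence $\tilde e=e_y-\hat z$ is eventually $O(\eta)$.

(e) *Position loop.* Differentiating in (13) gives

$$\dot s_1=\sigma+\tilde e,\qquad \dot s_2=s_1+\sigma+5\tilde e.$$

Take $f_{max}$ so large that eventually $|\tilde e|<\rho/40$, and argue componentwise.

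While $|s_1|\ge\rho/2$, the input $\sigma$ opposes $s_1$ with magnitude at least $\rho/4$. So $s_1$ enters $[-\rho/2,\rho/2]$ and stays there. The outer saturation is then inactive, and

$$\dot s_2=-\mathrm{sat}_{\rho/4}(s_2)+5\tilde e,\qquad\dot s_1=-s_1-\mathrm{sat}_{\rho/4}(s_2)+\tilde e.$$

It follows in turn that $s_2,s_1,\sigma,w_1,w,\hat z$ are eventually $O(\eta)$. So is $e_y=\hat z+\tilde e$.

(f) *Other initial states.* With $f=2(f_{min}+f_{max})$, all moments in some ball $|u|\le u_0$ satisfy (14). The moment $-u_0J\omega/|J\omega|$ stops the rotation in time $|J\omega|/u_0$. By time reversal, every $(R,\omega)$ can be reached in that same time from some attitude at rest. Any two attitudes at rest are joined by a slow rotation of uniformly bounded duration.

If the controller starts from zero at time $T$, then $(R_d(T),\omega_d(T))$ is known in advance and is bounded uniformly in $T$. For large $T$ it is reached exactly by stopping, turning, waiting and spinning up. ∎

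## IV. Limits of Simultaneous Position and Attitude Tracking

### A. Which commands can be tracked

The next result shows that condition (6) is necessary for every control strategy, and describes what remains possible when it fails.

**Proposition 3 (main result).** Consider smooth commands on an open interval $I$, and nonnegative thrusts with no upper limit.

1. If the tool axis is a whirl axis, every command is approximable, by flights with continuous positive thrusts.
2. Suppose that $p=0$, $c$ is a principal axis, and $c\cdot e_3\ne0$. Orient $c$ so that $c\cdot e_3=\cos\beta$ with $0\le\beta<\pi/2$. A command is approximable if and only if it is exact or satisfies
$$n_d\ \text{is constant}\quad\text{and}\quad n_d\cdot G\ge|G|\cos\beta\ \text{ on }I.\tag{17}$$
3. For every other mounting, a command is approximable if and only if it is exact.
4. A full pose command is approximable if and only if it is exact.

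Moreover, if the tool axis is not a whirl axis, at least one of the two commands $y_d\equiv0$, $n_d\equiv\pm E_3$ is not approximable. Hence **all five-dof commands are approximable if and only if (6) holds.**

**Proof:** Exact commands are trivially approximable.

(a) *Statement 1.* First let $r>r_*(c)$. On a compact interval $K$ the command is bounded. Take $w=0$ and $f_0=mr\Omega^2$, and fly $R=R_d$ with $u=u_d$ and with $f$ from (7). By (15), the thrusts are positive for large $\Omega$.

Start with $z=\dot z=0$. Then (16) holds on all of $K$, so $e_y=O(1/\Omega)$ there. Also $\theta=O(1/\Omega^2)$.

If $r=r_*(c)$, apply this to a tool at a height $r'>r$. The position error grows by at most $r'-r$, which is arbitrarily small.

(b) *Statement 3.* Take flights on intervals exhausting $I$ whose errors tend to zero. Their angular momenta $L_j$ are locally uniformly bounded. Otherwise Proposition 6(i) would place the mounting under statement 1 or 2. By Proposition 5, a subsequence converges to a flight on $I$, and this flight has zero error.

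(c) *Statement 4.* Flights that approximate a pose command also approximate the command it induces for the tool $c=e_1$, $p=-e_3$. This tool falls under statement 3. So the $L_j$ are locally uniformly bounded, and Proposition 5 gives an exact flight.

(d) *Necessity in statement 2.* If the $L_j$ are locally uniformly bounded, the command is exact as in (b). Otherwise, along a subsequence, $|L_j(t_j)|\to\infty$ with $t_j$ in a compact subset of $I$.

We have $n_d\cdot b_j\to\cos\beta>0$ locally uniformly. Use (5) with $y_0=y_d$ and $\chi=\psi n_d$, where $\psi\ge0$ is a test function. This shows that the $\nu_j$ are locally uniformly bounded. By (4), so are the variations of the $L_j$. Proposition 6(ii) now shows that $n_d$ is constant.

By (5) again, $\int\psi b_j\,d\nu_j\to\int\psi G\,dt$. Hence

$$n_d\cdot\int\psi G\,dt=\cos\beta\,\lim_j\int\psi\,d\nu_j\ge\cos\beta\,\Big|\int\psi G\,dt\Big|.$$

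Concentrating $\psi$ at a point gives (17).

(e) *Sufficiency in statement 2.* If $\beta=0$, a command satisfying (17) is flown exactly at constant attitude.

Let $\beta>0$. Adding a small positive multiple of $n_d$ to $G$ makes the inequality in (17) strict, and changes $y_d$ arbitrarily little on $K$. Write $G=G_\parallel n_d+G_\perp$ with $G_\perp\perp n_d$, and put $\zeta=G_\perp\cot\beta/G_\parallel$. Then $|\zeta|<1$.

Spin about $c$ at rate $\Omega$ with $Rc=n_d$, which needs no moment. Then $b=\cos\beta\,n_d+\sin\beta\,q$, with $q$ revolving uniformly on the unit circle normal to $n_d$. Use four equal thrusts with sum

$$f=\frac{G_\parallel}{\cos\beta}\,\frac{1-|\zeta|^2}{|q-\zeta|^2}>0.$$

The last factor is the Poisson kernel. Its mean over $q$ is $1$, and the mean of its product with $q$ is $\zeta$. So the mean of $fb$ over $q$ is $G$, and the primitive of $fb-G$ tends to zero uniformly on $K$ as $\Omega\to\infty$. With matching initial position and velocity, $e_y\to0$ uniformly on $K$.

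(f) *The vertical commands.* Orient $c$ so that $c\cdot e_3\ge0$, and take $y_d=0$, $n_d=-E_3$. An exact flight would have $n_d\cdot x=-c\cdot p=0$. Then (4) would give

$$0=mg\,dt+(c\cdot e_3)\,d\nu,$$

which is impossible. Condition (17) also fails. By statements 2 and 3, this command is not approximable unless (6) holds. ∎

Statement 4 applies to the Attitude Mode of [1]. If its attitude and position commands are not exactly compatible, the combined error over some finite interval has a positive lower bound. This bound is independent of the gains, the allocation and the motors.

### B. How much thrust is needed

**Proposition 4.** Let the tool axis be a whirl axis, and fix a command on an open interval $I$. Consider flights on $I$ with rotor thrusts in $[0,\bar f_j]$ and with errors

$$\delta_j=\sup|e_y|\to0,\qquad\varepsilon_j=\sup\theta\to0.$$

- (A) Let $r>0$. If the command is not exact and $\dot n_d$ never vanishes, then
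$$\liminf_j\ \bar f_j^{\,1/2}(\delta_j+\varepsilon_j)>0.$$
- (B) Let $r=0$, and put $M=\sup_I|n_d\cdot G|$. Then
$$\liminf_j\ 4\bar f_j\,\varepsilon_j\ge M.$$
If also $M>0$ and $n_d$ is not constant, then
$$\liminf_j\ \bar f_j^{\,2}\,\delta_j\,\varepsilon_j>0.$$

**Proof:** Since $b\perp n$, every flight considered has $|n_d\cdot b_j|\le\varepsilon_j$.

(a) *Roll rate in case (A).* Suppose the claim fails, and pass to a subsequence along which the product tends to zero. The command is not exact, so by Proposition 5 the $L_j$ are not locally uniformly bounded.

Apply Proposition 6(i), with its notation, and work in the rescaled time $\tau$. The rescaled collective thrusts are at most $4\bar f_j/\Lambda_j^2$, and they converge weakly to $mr\Omega_\infty^2>0$. Hence $\Lambda_j=O(\bar f_j^{\,1/2})$.

(b) *Coriolis term in case (A).* Apply (5) to the rescaled flights, with $y_0=y_d$ and $\chi=\psi(\tau)n_d$. Primes denote derivatives in $\tau$. The left side of (5) is $O(\varepsilon_j)$, its last term is $O(\Lambda_j^{-2})$, and $x_j-y_d=e_y-rb_j$. Furthermore,

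$$\chi''\cdot b_j=\psi''\,n_d\cdot b_j+2\Lambda_j^{-1}\psi'\,\dot n_d\cdot b_j+O(\Lambda_j^{-2}).$$

Therefore

$$\frac{2r}{\Lambda_j}\int\psi'\,\dot n_d\cdot b_j\,d\tau=O(\delta_j+\varepsilon_j+\Lambda_j^{-2}).$$

In the limit, $b$ revolves uniformly in the plane normal to $n_d(t_*)$. This plane contains $\dot n_d(t_*)\neq0$, so the integral has a nonzero limit for a suitable test function $\psi$. Thus $1/\Lambda_j=O(\delta_j+\varepsilon_j)$. Together with (a), this is a contradiction.

(c) *Pointing error in case (B).* Use (5) in the original time, with $y_0=y_d$ and $\chi=\psi n_d$, where $\psi\ge0$ and $\int\psi\,dt=1$. This gives

$$\Big|\int\psi\,n_d\cdot G\,dt\Big|\le\varepsilon_j\int\psi\,d\nu_j+O(\delta_j).\tag{18}$$

The integral on the right is at most $4\bar f_j$. Letting $j\to\infty$ and then concentrating $\psi$ at a point proves the first claim.

(d) *Position error in case (B).* Fix $\psi$ for which the left side of (18) is positive. By (c), $\bar f_j\to\infty$.

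On compact intervals the variation of $L_j$ is $O(\bar f_j)$. Since $n_d$ is not constant, Proposition 6(ii) forces $|L_j|=O(\bar f_j)$ there too. The impulse bound (19) of Appendix A therefore applies, with $y_0=y_d$ and with $h$ a small constant times $1/\bar f_j$. Summing it over $O(1/h)$ intervals covering the support of $\psi$ gives

$$\int\psi\,d\nu_j=O(\delta_j\bar f_j^{\,2}+1).$$

Substituting in (18) proves the second claim. ∎

For periodic commands, shifting by whole periods turns these into bounds on ultimate errors.

One command meeting the hypotheses of both cases is a uniform horizontal orbit with the tool aimed at the center. For it, $n_d\cdot G$ is a positive constant and $\ddot n_d$ is parallel to $n_d$. An exact flight would have $n_d\cdot b=0$ and $x=y_d-rb$. By (4), it would then satisfy

$$n_d\cdot G=-2mr\,\frac{d}{dt}(\dot n_d\cdot b).$$

This is impossible on a long interval, since $\dot n_d\cdot b$ is bounded.

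Consequently, the order of the total error in Proposition 2(A) is optimal. In case (B), the constant $M/4$ is optimal among strategies whose position error tends to zero as $f_{max}\to\infty$. The order of the position error is also optimal, given a pointing error $O(1/f_{max})$.

## V. Examples

The following values come from closed-form expressions, with $g=9.81\ \mathrm{m/s^2}$. The vehicle of [1] has

$$J=\mathrm{diag}(0.0181,\,0.0196,\,0.0273)\ \mathrm{kg\,m^2},\qquad m=1.225\ \mathrm{kg},$$
$$d=0.23\ \mathrm m,\qquad b_T=0.0121\ \mathrm m,\qquad f_{max}=6.9939\ \mathrm N.$$

**Mounting.** For $c=(\cos\phi,\sin\phi,0)$, equation (6) gives

$$r_*(c)=\frac{(J_2-J_1)|\sin2\phi|}{2mb_T}\approx5.06\,|\sin2\phi|\ \mathrm{cm}.$$

Consider a tool on the thrust axis. If it looks along an arm, all five-dof commands are approximable at any height $r\ge0$. If it looks midway between two arms, it must be at least about 5.06 cm above the CM. Below the CM, only exact commands are approximable.

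**Aiming the nose upward.** Take $c=e_1$, $p=0$, $y_d=0$ and $n_d=E_3$. Level hover has a pointing error of $90^\circ$. With $w=0$, (7) reduces to a relaxed hover in the sense of [10]. The CM moves on a circle of radius $g\cot\alpha/\Omega^2$, and the extreme rotor thrusts are

$$\frac{mg}{4\sin\alpha}\pm\frac{\Omega^2(J_3-J_1)\sin\alpha\cos\alpha}{2d}.$$

For comparison, averaging the vertical component of (1) shows that no flight with bounded position has an ultimate pointing error below $\arcsin\big(mg/(4f_{max})\big)$.

| $f_{max}$ | $\Omega$ | Rotor thrusts | Position error | Pointing error | Lower bound |
|---|---|---|---|---|---|
| 6.99 N | 10 rad/s | 5.1 to 6.9 N | 17 cm | 30° | 25.4° |
| 30 N | 45 rad/s | 19.8 to 29.6 N | 4 cm | 7° | 5.7° |

## VI. Conclusion and Future Work

The position and pointing commands that a quadrotor with unidirectional rotors can follow arbitrarily closely were characterized, for every inertia matrix and every tool mounting. Given enough thrust, five degrees of freedom can be commanded freely exactly when the tool axis is a whirl axis. Six never can. For whirl axes strictly above the critical height, or through the CM, a controller built on the attitude law and null-space structure of [1] attains the optimal order of error in the thrust limit.

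The results concern the rigid-body model. By Proposition 5, approximating a command that is not exact forces the angular velocity to grow without bound, so drag and motor lag will limit the accuracy of a real vehicle. Quantifying that limit and testing the maneuver in flight remain to be done.

## Appendix A

**Proposition 5.** Consider flights on intervals exhausting an open interval $I$, with gravity constants $g_j\to g_\infty$. Suppose that $x_j$ and $L_j$ are locally uniformly bounded. Then a subsequence converges to a flight on $I$ with gravity $g_\infty$, in the following sense:

- $(x_j,R_j)\to(x,R)$ locally uniformly;
- the thrust measures converge against continuous, compactly supported functions;
- $L_j(t)\to L(t)$ at every $t$ that is not an atom of $\nu$.

**Proof:**

(a) *Impulse bound.* Suppose a flight has $|\omega|\le1/h$ on $[t-h,t+h]$. On this interval $b(s)\cdot b(t)\ge\cos1>\frac12$. Fix a test function $\psi\ge0$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Then (5), with $\chi(s)=\psi((s-t)/h)\,b(t)$, gives

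$$\nu\big([t-\tfrac h2,t+\tfrac h2]\big)\le Cm\Big(\frac1h\sup|x-y_0|+h\sup|\ddot y_0+gE_3|\Big).\tag{19}$$

The suprema are over $[t-h,t+h]$, and $C$ is an absolute constant.

(b) *Compactness.* By (19) with $y_0=0$, the $\nu_j$ are locally uniformly bounded. By (4), so are the variations of $\dot x_j$ and $L_j$. Since $x_j$ is locally uniformly bounded, so is $\dot x_j$.

The theorems of Arzelà–Ascoli and Helly give a subsequence along which $(x_j,R_j)$ converges locally uniformly, $(\dot x_j,L_j)$ converges pointwise, and the measures converge weakly. Because $R_j$ converges locally uniformly, (4) and $\dot R=RS(J^{-1}R^TL)$ pass to the limit. Take right-continuous versions of the limits.

(c) *Pointwise values.* The measures are nonnegative. Hence, if $s$ and $t$ are not atoms of $\nu$, integrating (4) between them gives $L_j(t)-L_j(s)\to L(t)-L(s)$. Choose such an $s$ with $L_j(s)\to L(s)$. ∎

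The next proof uses the rescaling method of Zalcman [13], with the choice of base point known as Hofer's lemma [14].

**Proposition 6.** Consider flights on intervals exhausting $I$ whose errors from a command tend to zero locally uniformly. Suppose that $|L_j(t_j)|\to\infty$, with the $t_j$ in a compact subset of $I$.

(i) After moving each $t_j$ by $o(1)$ and passing to a subsequence, $t_j\to t_*$ and $\Lambda_j=|L_j(t_j)|\to\infty$, and the following holds. In the time $\tau=\Lambda_j(t-t_j)$, the flights converge to a gravity-free rotation about the fixed tool axis, at a constant rate $\Omega_\infty\neq0$, with

$$Rc=n_d(t_*),\qquad d\nu=m|p|\Omega_\infty^2\,d\tau.$$

If $p\ne0$, the tool axis is a whirl axis. If $p=0$, then $c$ is a principal axis and $L_j(t_j)/\Lambda_j\to\pm n_d(t_*)$.

(ii) If $p=0$ and the variation of $L_j$ on every compact interval is $o(|L_j(t_j)|)$, then $n_d$ is constant on $I$.

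**Proof:**

(a) *Choice of base point.* Put $T_j=|L_j(t_j)|^{1/2}$ and start from $t=t_j$. If some $s$ with $|s-t|\le T_j/|L_j(t)|$ has $|L_j(s)|>2|L_j(t)|$, move to $s$, and repeat. The total distance moved is at most $2/T_j$. The process stops because $L_j$ is locally bounded. Rename the final point $t_j$. Then $|L_j|\le2\Lambda_j$ for $|\tau|\le T_j$.

(b) *Limit flight.* In the time $\tau$, each flight is again a flight. Its gravity is $g/\Lambda_j^2$, and its angular momentum and thrust impulses are divided by $\Lambda_j$. Positions are not rescaled, and they are bounded because $x=y-Rp$.

Proposition 5 gives a gravity-free limit flight on all of $\mathbb R$, with $y\equiv y_d(t_*)$ and $Rc\equiv n_d(t_*)$. It also gives

$$|L(0)|=1\quad\text{if }\nu\text{ has no atom at }0.\tag{20}$$

Since $Rc$ is constant, $\omega=\Omega(\tau)c$ and $x'=-\Omega R(c\times p)$. In body coordinates, (4) becomes

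$$e_3\,d\nu=m\big(\Omega^2p\,d\tau-(c\times p)\,d\Omega\big),\tag{21}$$

$$\sum_iA_i\,d\nu_i=Jc\,d\Omega+\Omega^2\,c\times Jc\,d\tau.\tag{22}$$

(c) *The case $p=0$.* By (21), $\nu=0$. The component of (22) along $c$ shows that $\Omega$ is constant, and by (20) it is nonzero. Then (22) gives $c\times Jc=0$. Hence $L(0)$ is a unit vector parallel to $Rc=n_d(t_*)$.

(d) *The case $p\ne0$.* The component of (21) along $p$ is

$$(e_3\cdot p)\,d\nu=m|p|^2\Omega^2\,d\tau.$$

If $e_3\cdot p\le0$, then $\nu\ge0$ forces $\Omega\equiv0$. Then $\nu=0$ by (21), which contradicts (20). So $e_3\cdot p>0$, the measure $\nu$ has no atoms, and $\Omega$ is continuous with $\Omega(0)\ne0$. In particular $\nu\neq0$.

The component of (21) along $c$ now gives $e_3\cdot c=0$. The component along $c\times p$ gives

$$\Omega'=-\frac{e_3\cdot(c\times p)}{e_3\cdot p}\,\Omega^2.$$

This equation has a nonzero solution on all of $\mathbb R$ only if its coefficient vanishes. Hence $\Omega$ is constant and $p=re_3$ with $r>0$.

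By (21) and (22), nonnegative thrusts with sum $mr\Omega^2$ produce the moment $\Omega^2c\times Jc$. Thus (3) gives $r\ge r_*(c)$. This proves (i).

(e) *Statement (ii).* Along a subsequence, $|L_j|\to\infty$ and $L_j/|L_j|$ tends to one constant unit vector $\ell$, both locally uniformly on $I$. Applying (i) with $t_j=t$ gives $n_d(t)=\pm\ell$ for every $t\in I$. By continuity, $n_d$ is constant. ∎

## References

[1] M. Ramp and E. Papadopoulos, "On executing aggressive quadrotor attitude tracking maneuvers under actuator constraints," *Mediterranean Conf. on Control and Automation*, 2018. arXiv:1805.00886.

[2] T. Lee, M. Leok, and N. H. McClamroch, "Control of complex maneuvers for a quadrotor UAV using geometric methods on SE(3)," arXiv:1003.2005.

[3] D. Mellinger and V. Kumar, "Minimum snap trajectory generation and control for quadrotors," *IEEE Int. Conf. on Robotics and Automation*, 2011.

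[4] D. Falanga, E. Mueggler, M. Faessler, and D. Scaramuzza, "Aggressive quadrotor flight through narrow gaps with onboard sensing and computing using active vision," arXiv:1612.00291.

[5] M.-D. Hua, T. Hamel, and C. Samson, "Control of VTOL vehicles with thrust-direction tilting," arXiv:1308.0191.

[6] M. Hamandi, F. Usai, Q. Sablé, N. Staub, M. Tognon, and A. Franchi, "Design of multirotor aerial vehicles: A taxonomy based on input allocation," *Int. J. Robotics Research*, vol. 40, pp. 1015–1044, 2021.

[7] I. Willebeek-LeMair and C. Woolsey, "Practical complete tracking through gimbaled unidirectional actuation with application to multirotor UAVs," arXiv:2610.31962.

[8] S. Martínez, J. Cortés, and F. Bullo, "Analysis and design of oscillatory control systems," *IEEE Trans. Automatic Control*, vol. 48, 2003.

[9] M. Barbero-Liñán and M. Sigalotti, "High-order sufficient conditions for configuration tracking of affine connection control systems," *Systems & Control Letters*, vol. 59, 2010.

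[10] M. W. Mueller and R. D'Andrea, "Relaxed hover solutions for multicopters: Application to algorithmic redundancy and novel vehicles," *Int. J. Robotics Research*, vol. 35, 2016.

[11] M. Ramp and E. Papadopoulos, "Geometric surface-based tracking control of a quadrotor UAV under actuator constraints," arXiv:1809.03898.

[12] A. R. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls," *Systems & Control Letters*, vol. 18, 1992.

[13] L. Zalcman, "A heuristic principle in complex function theory," *American Mathematical Monthly*, vol. 82, 1975.

[14] H. Hofer and C. Viterbo, "The Weinstein conjecture in the presence of holomorphic spheres," *Comm. Pure and Applied Mathematics*, vol. 45, 1992.
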